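# BEYOND INTEGRABLE JACOBIAN GROWTH: RECTIFIABILITY AND THE STABILITY OF FLOW MATCHING SAMPLERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stability bounds for flow matching exponentiate a time integral of the velocity Jacobian, taken over all states or along the sampled path. For rough data, even the signed pathwise integral can be infinite on almost every path. We show that stability follows instead from a geometric property of the data. For any compactly supported data law and almost every initial noise, the Jacobian of the population flow converges to a matrix of rank $k$, with its other singular values of order $1-t$, if and only if the path ends in the $k$-rectifiable part of the law. Errors along such a path are amplified by a finite factor that does not depend on the stopping time. This covers arbitrary densities on countable unions of Lipschitz surfaces of mixed dimensions, with no smoothness, reach, convexity, or density bound. On these data, a learned field with population loss $\eta$ and Lipschitz constant $K/(1-t)$ has generation error of order $\sqrt\eta\,[K\log(e/\eta)]^{d/2}$ in probability. The Euler sampler with step $1/N$ has error of order $(\log N)/N$ along almost every path.

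## 1 INTRODUCTION

Flow matching turns Gaussian noise into data by solving an ODE (Lipman et al., 2023). Let $X\sim\mu$ and $Z\sim\gamma=\mathcal N(0,I_d)$ be independent, and let $\mu_t$ be the law of $(1-t)Z+tX$. The population velocity and its flow are

$$u_t(x)=\mathbb E[X-Z\mid(1-t)Z+tX=x],\qquad \frac{d}{dt}X_t^\star(z)=u_t(X_t^\star(z)),\qquad X_0^\star(z)=z.\tag{1}$$

Classical analyses multiply a velocity error by $\exp\int L(t)\,dt$, where $L(t)$ is a global Lipschitz constant (Albergo & Vanden-Eijnden, 2023; Benton et al., 2024). Anonymous (2027), the starting point of this work, replaces the global constant with growth along the sampled paths. For the population field, the two pathwise quantities of that paper are

$$\mathcal J(z)=\int_0^1\|\nabla u_t(X_t^\star(z))\|\,dt,\qquad\mathcal G(z)=\int_0^1\lambda_{\max}\big(\nabla u_t(X_t^\star(z))\big)\,dt.\tag{2}$$

Both can fail on simple data. If the data lie on a surface of dimension less than $d$, the flow collapses volume and $\mathcal J=\infty$ almost everywhere. Proposition 1 gives a density on the unit square, with values between $1/2$ and $3/2$, for which $\mathcal G=\infty$ almost everywhere. So we first ask: *What property of the data makes the sampler stable along typical paths?*

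We show that rectifiability suffices. This is a weak form of the manifold hypothesis, which asks only that the data look flat under magnification at almost every point. Expansion and contraction at successive noise levels then cancel, and the flow derivative converges even when the integrals in Equation 2 diverge. Conversely, a nondegenerate limit of the flow derivative forces rectifiability.

Training controls the velocity error only in $L^2(\mu_t)$. When the population field is uniformly Lipschitz, Anonymous (2027, Theorem 3) turns a loss $\eta$ into an error $\sqrt\eta$, up to logarithms. That assumption excludes singular data. So we also ask: *Does the square root rate survive on all rectifiable data?* It does, outside a set of initial noises of arbitrarily small probability.

**Contributions.** Theorem 1 characterizes the rectifiable part of any compactly supported law through the flow Jacobian. Theorem 2 deduces linear stability, uniformly in the stopping time. Theorem 3 gives the guarantee from population loss, and Corollary 1 treats Euler's method. Appendix A discusses earlier work, and Appendices B–F contain the proofs.

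## 2 STABILITY ALONG FLOW MATCHING PATHS

Throughout, $\mu$ is a probability measure on $\mathbb R^d$ with compact support. Then $u$ is smooth on $[0,1)\times\mathbb R^d$, and $X_t^\star$ is a diffeomorphism sending $\gamma$ to $\mu_t$ for each $t<1$. The mean path length is at most $\mathbb E|X-Z|$. Hence $T_\star(z)=\lim_{t\uparrow1}X_t^\star(z)$ exists for almost every $z$ and has law $\mu$. Matrix norms are operator norms.

### 2.1 Rectifiable Data and the Flow Jacobian

A measure is *$k$-rectifiable* if it is absolutely continuous with respect to the Hausdorff measure $\mathcal H^k$ and is carried by countably many $k$-dimensional Lipschitz graphs.

**Definition 1** (Rectifiable part). For $0\le k\le d$, let $\mathcal R_k$ be the set of points $x$ at which

$$\mu_{x,r}:=r^{-k}\mu(x+r\,\cdot)\longrightarrow\theta(x)\,\mathcal H^k|_{\mathsf T_x}\qquad(r\downarrow0)\tag{3}$$

against compactly supported continuous functions, for some $\theta(x)\in(0,\infty)$ and some $k$-dimensional subspace $\mathsf T_x$. We call $\mu$ *rectifiable* if $\mu(\bigcup_k\mathcal R_k)=1$.

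It is classical that $\mu|_{\mathcal R_k}$ is $k$-rectifiable, and that every $k$-rectifiable measure $\nu\le\mu$ is carried by $\mathcal R_k$ (Mattila, 1995, Chapters 15–16). Rectifiable laws include all densities, all discrete laws, all densities on Lipschitz submanifolds, and countable mixtures of these. In particular, they include the output of any ReLU generator whose latent variable has a compactly supported density.

**Definition 2** (Amplification factor). Write $M_t(z)=D_zX_t^\star(z)$ and

$$\mathsf S(z)=\sup_{0\le s\le t<1}\|M_t(z)M_s(z)^{-1}\|.$$

This is the largest factor by which an infinitesimal error, made at any time, can later grow.

**Theorem 1** (Jacobian limits and rectifiability). *For $\gamma$-a.e. $z$ and each $k\in\{0,\dots,d\}$, the following are equivalent.*

*(i) $T_\star(z)\in\mathcal R_k$.*

*(ii) As $t\uparrow1$, $M_t(z)$ converges to a matrix $M_1(z)$ of rank $k$, and its $d-k$ smallest singular values are $O(1-t)$.*

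*In that case $\mathsf S(z)<\infty$, the range of $M_1(z)$ is the tangent plane $\mathsf T_{T_\star(z)}$, and $M_1(z)$ is the approximate differential of $T_\star$ at $z$.*

The approximate differential is the derivative along a set of density one at $z$. Appendices C and D give the proof. Along a path, the denoiser moves with a velocity that vanishes for flat data. For rectifiable data, a theorem of Tolsa (2015) makes the normalized velocity square summable over noise scales. Grönwall's inequality would need it to be summable. We close this gap by transporting $k$-dimensional leaves with the flow. On each leaf, the contributions of different scales to the Jacobian are almost orthogonal.

The next example shows that this cancellation is needed. Its proof is in Appendix F.

**Proposition 1** (Infinite growth with finite amplification). *There is a density on $[0,1]^2$ with values in $[1/2,3/2]$ for which $\mathcal J(z)=\mathcal G(z)=\infty$ and $\mathsf S(z)<\infty$ for $\gamma$-a.e. $z$.*

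### 2.2 From Velocity Error to Generation Error

For an absolutely continuous path $\widetilde X$ on $[0,T]$, define its defect relative to $z$ by

$$\mathcal E=|\widetilde X_0-z|+\int_0^T\Big|\frac{d}{dt}\widetilde X_t-u_t(\widetilde X_t)\Big|\,dt.$$

**Theorem 2** (Linear stability). *Let $\mu$ be rectifiable and $\delta>0$. There are a compact set $E$ with $\gamma(E)\ge1-\delta$ and a constant $C=C(\mu,\delta)$ such that $T_\star$ is $C$-Lipschitz on $E$. Moreover, for every $z\in E$, every $T<1$, and every path with $\mathcal E\le(1-T)/C$,*

$$\sup_{t\le T}|\widetilde X_t-X_t^\star(z)|\le C\mathcal E,\qquad|\widetilde X_T-T_\star(z)|\le C(1-T).\tag{4}$$

The set and the constant are chosen before the perturbation, which needs no regularity. A sampler with defect at most $\varepsilon$, stopped at $T=1-C\varepsilon$, therefore has error $O(\varepsilon)$.

The exceptional set cannot be removed. For $\mu=\frac12(\delta_{-1}+\delta_1)$, adding $\varepsilon$ to the velocity on $[0,1/2]$ sends mass of order $\varepsilon$ to the wrong atom. The $W_2$ error is then of order $\sqrt\varepsilon$.

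## 3 POPULATION LOSS ON RECTIFIABLE DATA

Let $v_\theta$ be measurable, with $v_\theta(t,\cdot)$ Lipschitz with constant $L(t)$. Fix $T<1$ and assume that

$$\eta=\int_0^T\mathbb E_{\mu_t}|v_\theta(t,\cdot)-u_t|^2\,dt,\qquad\mathcal L=1+\int_0^T\Big(L(t)+\frac1{1-t}\Big)dt$$

are finite. Write $X_t^\theta$ for the flow of $v_\theta$.

**Theorem 3** (Generation error from population loss). *In Theorem 2, the constant $C$ can be chosen so that, for all such $v_\theta$ and $T$ and all $0<r\le(1-T)/C$,*

$$\gamma\Big\{z\in E:\ \sup_{t\le T}|X_t^\theta(z)-X_t^\star(z)|\ge r\Big\}\le\frac{C\,\mathcal L^d\,\eta}{r^2}.\tag{5}$$

*In particular, suppose $L(t)\le K/(1-t)$ with $K\ge1$, and the loss on $[0,1)$ is at most $\eta\in(0,1]$. For a suitable deterministic stopping time $T$, with probability at least $1-2\delta$,*

$$|X_T^\theta(Z)-T_\star(Z)|\le C'(\mu,\delta)\,\sqrt\eta\,[K\log(e/\eta)]^{d/2}.\tag{6}$$

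Appendix E gives the proof. The growth $1/(1-t)$ is that of the population Jacobian in directions normal to the data. The constant does not depend on $K$, so $K$ may grow as the loss decreases.

Table 1: Guarantees from a population loss $\eta$. The first and last rows include the stopping error.

| Result | Data | Learned Jacobian | Error |
|---|---|---|---|
| Benton et al. (2024, Theorem 1) | Compact support | $K/(1-t)$ | $\eta^{1/(2K+2)}$ in $W_2$ |
| Anonymous (2027, Theorem 3) | Uniformly Lipschitz $u$ | Linear growth in $x$, uniform in $t$ | $\sqrt\eta\,[\log(e/\eta)]^{(d+4)/4}$ in $W_2$ |
| Theorem 3 | Compact support, rectifiable | $K/(1-t)$ | $\sqrt\eta\,[K\log(e/\eta)]^{d/2}$ in probability |

## 4 NUMERICAL ERROR OF THE EULER SAMPLER

A numerical solution is another path with a small defect, so Theorem 2 applies to it.

**Corollary 1** (Euler error). *Let $\mu$ and $E$ be as in Theorem 2, and let $\widetilde X$ be the Euler solution of Equation 1 with step $1/N$. For all large $N$ there is a grid time $T$, with $1-T$ of order $(\log N)/N$, such that*

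$$\sup_{z\in E}|\widetilde X_T(z)-T_\star(z)|\le C'(\mu,\delta)\,\frac{\log N}{N}.$$

The proof is in Appendix E.

## 5 CONCLUSION

Rectifiability of the data makes flow matching stable along almost every path, even when its signed Jacobian growth is infinite. It is also exactly the condition for a nondegenerate limit of the flow Jacobian, and that limit recovers the local dimension and tangent plane of the data.

Our constants come from an exhaustion argument and are not explicit. We do not claim that the logarithmic factors are sharp. We also leave open whether $\mathsf S<\infty$ alone, without condition (ii), implies rectifiability.

## A PRIOR WORK ON THE REGULARITY OF THE POPULATION FLOW

**Lipschitz transport.** After a change of variables, Equation 1 is the heat flow transport of Kim & Milman (2012). Its Lipschitz and stability estimates integrate a one-sided Jacobian bound (Mikulincer & Shenfeld, 2022; Chewi et al., 2026). Stéphanovitch (2026) obtains dimension-free bounds for log-Hölder perturbations of strongly log-concave laws, with an Euler rate $\sqrt d\,\log^2N/N$ in $W_2$, and lists the manifold case as open. These results are global and quantitative. Ours hold outside a small set but cover far more laws, including that of Proposition 1, which admits no integrable one-sided bound.

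**Singular data.** Wan et al. (2024) prove terminal convergence of trajectories for a class of data that includes submanifolds. Biccari et al. (2026) describe the late dynamics for finite data sets. Theorem 1 concerns the derivative of the flow. Fukumizu et al. (2026) study normal contraction and tangential neutrality near smooth manifolds for the optimal transport coupling. Their argument uses a convex potential, which the independent coupling lacks.

**Rough flows and square functions.** Crippa & De Lellis (2008) prove Lipschitz bounds outside small sets for Sobolev fields with bounded compression. In our setting the gradient need not be integrable in time, and the compression can be unbounded. Brué et al. (2026) apply quantitative differentiation to transport equations. Deriving differentiability from a square function goes back to Stein & Zygmund (1964) and Dorronsoro (1985). Our stopping argument is in the spirit of David & Toro (2012), and working on transported leaves is an idea from hyperbolic dynamics.

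**Pathwise bounds.** We borrow two devices from Anonymous (2027). Lemma 4 adapts the first exit argument of its Proposition 1. The proof of Theorem 3 adapts the local energy idea of its Lemma 1, which already yields polynomial dependence on the learned Lipschitz constant for regular population fields.

## B FLAT APPROXIMATION OF THE DENOISER

### B.1 Identities in Logarithmic Time

For $0<t<1$, set $\sigma=\sigma_\tau=(1-t)/t=e^{-\tau}$ and $Y_\tau=X_t^\star/t$. Then $Y_\tau$ has the law of $X+\sigma Z$. Its density is $(2\pi)^{-d/2}\sigma^{-d}q_\sigma$, where

$$q_\sigma(y)=\int e^{-|y-x|^2/(2\sigma^2)}\,\mu(dx).$$

Conditioning on $X+\sigma Z=y$, define

$$V=\sigma\nabla\log q_\sigma=-\mathbb E[Z\mid y],\qquad\Sigma=I+\sigma\nabla V=\operatorname{Cov}(Z\mid y),\qquad\Gamma=-\Sigma V-\sigma\nabla\operatorname{tr}\Sigma.$$

The denoiser $\mathbb E[X\mid y]$ is $y+\sigma V$, and $u_t(x)=(x+V(x/t))/t$. Differentiation gives $\partial_\tau\log q_\sigma=-|V|^2-\operatorname{tr}\Sigma$, and hence

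$$\partial_\tau V=-V-2(\Sigma-I)V-\sigma\nabla\operatorname{tr}\Sigma.$$

Along a path, with dots denoting $d/d\tau$,

$$\dot Y=\sigma V,\qquad\frac d{d\tau}(Y+\sigma V)=\sigma\Gamma,\qquad\frac d{d\tau}\log q_\sigma(Y_\tau)=-\operatorname{tr}\Sigma.\tag{7}$$

The change of variables formula gives

$$\det M_t(z)=e^{-|z|^2/2}(1-t)^d/q_\sigma(Y_\tau).\tag{8}$$

Finally, $\nabla u_t=(\Sigma/t-I)/(1-t)\succeq-I/(1-t)$. Thus, for every vector $w$,

$$t\mapsto|M_tw|/(1-t)\quad\text{is nondecreasing}.\tag{9}$$

In particular, every singular value of $M_t$ is at least $1-t$.

### B.2 A Square Function Bound

Fix $0<k<d$. A *flat measure* is $c\,\mathcal H^k|_\Pi$, with $c\ge0$ and $\Pi$ an affine $k$-plane. For a nonzero flat measure, $\Sigma$ is the tangent projection and $V$ is normal, so $\Gamma=0$. We measure the departure from this case by

$$e_\tau(y)^2=\sum_{j=0}^2|(\sigma\nabla)^j\Gamma|^2+\lambda_{k+1}(\Sigma),$$

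where $\lambda_{k+1}$ is the $(k+1)$-st largest eigenvalue. Define also

$$\alpha(x,r)=\inf_{\lambda\text{ flat}}\ \sup_\phi\Big|\int\phi\,d(\mu_{x,r}-\lambda)\Big|,\qquad\beta(x,r)^2=\inf_\Pi\int_{B(0,1)}\operatorname{dist}(\cdot,\Pi)^2\,d\mu_{x,r}.$$

The supremum is over 1-Lipschitz functions supported in the closed unit ball. We use the following published result.

**Theorem** (Tolsa, 2015, Lemma 2.1). *For any finite Borel measure $\mu$ on $\mathbb R^d$ and any $k$-dimensional Lipschitz graph, $\mathcal H^k$-almost every point $x$ of the graph satisfies*

$$\int_0^1\big(\alpha(x,r)^2+\beta(x,r)^2\big)\frac{dr}r<\infty.\tag{10}$$

Thus Equation 10 holds $\mu$-a.e. on $\mathcal R_k$. Write $P_x$ for the orthogonal projection onto $\mathsf T_x$, write $P^\perp=I-P$ for any projection $P$, and put $\kappa=1/100$.

**Lemma 1** (Good compact sets). *Up to a $\mu$-null set, $\mathcal R_k$ is a countable union of compact sets $G$ with the following properties. There are a rank $k$ orthogonal projection $P$ and a number $\theta_0>0$ with $\|P_x-P\|\le\kappa$ and $\theta_0\le\theta(x)\le2\theta_0$ on $G$. For each fixed $R$:*

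*(a) Uniformly over $x\in G$ and $|y-x|\le R\sigma$, as $\sigma\to0$,*

$$V=-P_x^\perp(y-x)/\sigma+o(1),\qquad\Sigma=P_x+o(1),\qquad\sigma\nabla\Sigma=o(1),$$

$$\log(\sigma^{-k}q_\sigma)=\log\big((2\pi)^{k/2}\theta(x)\big)-|V|^2/2+o(1).$$

*If also $y\in x+\mathsf T_x$, then $\mu(B(y,\sigma))\ge c\sigma^k$ for small $\sigma$.*

*(b) For large $\tau_0$,*

$$\int_{\tau_0}^\infty\mathbb E\big[e_\tau(Y_\tau)^2\,\mathbf 1\{\operatorname{dist}(Y_\tau,G)\le R\sigma\}\big]\,d\tau<\infty.$$

*Proof.* By Egorov's theorem, we can exhaust $\mathcal R_k$ by compact sets $G'$ on which:

- the stated bounds on $P_x$ and $\theta$ hold;
- Equation 3 holds uniformly against the test functions in $\alpha$, and hence, by scaling, on every fixed ball;
- $\mu(B(x,r))\le Cr^k$ for all $r$, and the integral in Equation 10 is at most $C$.

By the density theorem, we can exhaust $G'$ by compact sets $G$ on which $\mu(G'\cap B(x,r))\ge cr^k$ for all small $r$.

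We have $\sigma^{-k}q_\sigma(x+\sigma w)=\int e^{-|w-w'|^2/2}\mu_{x,\sigma}(dw')$. The growth bound controls the Gaussian tail. This function and all its derivatives therefore converge, locally uniformly in $w$ and uniformly in $x\in G'$, to those of the tangent measure. Together with Equation 3, this proves (a).

For (b), fix a small $r_0$ and $x\in G'$. Put $\nu=\mu_{x,\sigma}$, and let $J$ be the largest integer with $2^J\sigma\le r_0$. For $0\le j\le J$, set

$$\omega_j=(\alpha+\beta)(x,2^j\sigma),\qquad\Omega_j=\sum_{i\le j}\omega_i,\qquad\varepsilon(x,\sigma)=\sigma+\sum_{j\le J}2^{-j}\omega_j.$$

We claim that

$$e_\tau(y)\le C\varepsilon(x,\sigma)\qquad\text{for }|y-x|\le(R+1)\sigma.\tag{11}$$

Let $\lambda_j=c_j\mathcal H^k|_{\Pi_j}$ and $\Pi_j'$ be the minimizers in $\alpha$ and $\beta$ for $\nu$ on $B(0,2^j)$. If $r_0$ is small, uniform convergence forces $c_j\asymp\theta_0$ and forces $\Pi_j$ to meet $B(0,2^j/4)$. The plane $\Pi_j'$ contains the barycenter of $\nu$ on that ball.

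We compare these planes in the standard way. Let $\psi(w)=(1-|w|)_+$, and suppose that $\Pi$ meets $B(0,1/2)$ and $\int_\Pi\psi\operatorname{dist}(\cdot,\Pi')\,d\mathcal H^k\le\omega$. On $\Pi$, the distance to $\Pi'$ is the norm of an affine map, and this integral bounds its coefficients. Hence an isometry moving each $w$ by at most $C\omega(1+|w|)$ maps $\Pi$ onto $\Pi'$.

Dilate by $2^{-j}$, take $\Pi=\Pi_j$, and use $\psi\operatorname{dist}(\cdot,\Pi')$ as a test function in $\alpha$. For $\Pi'=\Pi_{j+1}$, its integral against $\lambda_{j+1}$ vanishes, so we may take $\omega=C(\omega_j+\omega_{j+1})$. For $\Pi'=\Pi_j'$, its integral against $\nu$ is at most $C\omega_j$, so we may take $\omega=C\omega_j$. Testing with $\psi$ then gives $|c_j-c_{j+1}|\le C(\omega_j+\omega_{j+1})$. Summing over scales yields

$$\Big|\int\phi\,d(\nu-\lambda_0)\Big|\le C2^{j(k+1)}\Omega_j,\qquad\int_{B(0,2^j)}\operatorname{dist}(\cdot,\Pi_0)^2\,d\nu\le C2^{j(k+2)}\Omega_j^2$$

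for every 1-Lipschitz $\phi$ supported in $B(0,2^j)$.

Split the Gaussian kernel and its derivatives with a dyadic partition of unity. The $j$-th piece decays faster than any power of $2^{-j}$. The pieces with $j>J$ contribute $O(\sigma^2)$ by the growth bound. Thus the Gaussian convolutions of $\nu$ and $\lambda_0$ differ by at most $C\varepsilon$ in $C^5(B(0,R+1))$. Both are bounded below there and bounded in $C^5$. Since $\Gamma=0$ for $\lambda_0$, the terms of $e_\tau$ involving $\Gamma$ are at most $C\varepsilon$. The same splitting bounds the posterior mean of $\operatorname{dist}(\cdot,\Pi_0)^2$ by $C\varepsilon^2$, and this mean dominates $\lambda_{k+1}(\Sigma)$. Equation 11 follows.

If $\operatorname{dist}(y,G)\le R\sigma$, average the square of Equation 11 over $x\in G'\cap B(y,(R+1)\sigma)$, a set of mass at least $c\sigma^k$. By (a), the density of $Y_\tau$ at $y$ is at most $C\sigma^{k-d}$. Fubini's theorem bounds the expectation in (b) by $C\int_{G'}\varepsilon(x,\sigma)^2\mu(dx)$. This is integrable against $d\sigma/\sigma$ by Equation 10 and Minkowski's inequality. □

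## C CONVERGENCE OF THE JACOBIAN ON RECTIFIABLE DATA

We first record a standard Littlewood–Paley estimate.

**Lemma 2** (Almost orthogonality). *Let $g_s\in C_c^2(\mathbb R^k;\mathbb R^d)$, $s\ge\tau_0$, be jointly measurable, with supports and $C^2$ norms bounded locally in $s$. Then*

$$\Big\|\sup_{\tau\ge\tau_0}\Big|\int_{\tau_0}^\tau\nabla g_s\,ds\Big|\Big\|_2^2\le C_d\int_{\tau_0}^\infty b_s^2\,ds,\qquad b_s^2=\sigma_s^{-2}\|g_s\|_2^2+\sigma_s^2\|\nabla^2g_s\|_2^2.$$

*Proof.* By monotone convergence, assume that $g_s=0$ outside a bounded interval. Put $h_s=\nabla g_s$ and $h=\int h_s\,ds$. Then

$$|\widehat h_s(\xi)|\le\min\{\sigma_s|\xi|,(\sigma_s|\xi|)^{-1}\}\,(\sigma_s^{-2}+\sigma_s^2|\xi|^4)^{1/2}\,|\widehat g_s(\xi)|.$$

Plancherel's theorem gives $\|h_s\|_2\le b_s$. With Cauchy–Schwarz in $s$, it also gives $\|h\|_2^2\le\int b_s^2\,ds$.

For an integer $n$, let $\mathsf P_n$ be Gaussian convolution at scale $e^{-n}$. The same multiplier bound gives

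$$\Big\|\int_{s\le n}h_s\,ds-\mathsf P_nh\Big\|_2\le\int_{s\le n}\|(I-\mathsf P_n)h_s\|_2\,ds+\int_{s>n}\|\mathsf P_nh_s\|_2\,ds\le\int e^{-|s-n|}b_s\,ds.$$

The squares of these bounds sum to at most $C\int b_s^2\,ds$. The Hardy–Littlewood theorem bounds $\sup_n|\mathsf P_nh|$ in $L^2$. The oscillation between integers contributes at most $\sum_n\int_n^{n+1}\|h_s\|_2^2\,ds$ to the squared norm. □

### Proof of Theorem 1, (i) implies (ii)

We may assume $0<k<d$. Otherwise, replace $\mu$ by $\mu\otimes\mathrm{Unif}[0,1]\otimes\delta_0$ and $k$ by $k+1$. The flow is a product, with Jacobian $\operatorname{diag}(M_t,a_t,1-t)$. By Equation 8, $a_t$ has a positive limit almost surely, so the conclusions transfer to $M_t$.

Fix $G$ and $P$ from Lemma 1. The translates of the range of $P$ will be called *leaves*. Fix $R\ge R_0(d)\ge3$, where $R_0$ is chosen in Step 3. Put $D_\tau=\operatorname{dist}(Y_\tau,G)/\sigma$ and

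$$\mathcal B(\tau_0)=\int_{\tau_0}^\infty\mathbb E\big[e_\tau(Y_\tau)^2\,\mathbf 1\{D_\tau\le4R\}\big]\,d\tau.$$

Then $\mathcal B(\tau_0)\to0$ as $\tau_0\to\infty$. We take $\tau_0$ large, so that in particular $\|\Sigma-P\|\le2\kappa$ whenever $\tau\ge\tau_0$ and $D_\tau\le4R$. Constants $c,C$ may depend on $G$ and $R$, but not on $\tau_0$. Constants $C_d$ depend only on $d$.

Label paths by $y=Y_{\tau_0}$, and write $\nabla_\parallel$ for differentiation in $y$ along leaves. The leaf derivatives of the state and the denoiser are

$$F_\tau=(D_yY_\tau)P,\qquad H_\tau=\Sigma F_\tau.$$

Equation 7 gives

$$\dot F=H-F,\qquad\dot H=\nabla_\parallel[\sigma\Gamma(Y_\tau)]=\sigma(\nabla\Gamma)F.\tag{12}$$

Call $y$ *admissible* if $D_{\tau_0}\le R$. For admissible $y$, let $\zeta(y)$ be the first time at which

$$\text{(A)}\quad\|H_\tau-H_{\tau_0}\|=\kappa\qquad\text{or}\qquad\text{(B)}\quad D_\tau=3R.$$

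Up to time $\zeta$ we have $\|H-P\|\le3\kappa$. Since $F$ is an average of $P$ and earlier values of $H$, also $\|F-P\|\le3\kappa$.

**Step 1: Nearby paths on a leaf.** Let $\tau<\zeta(y)$. We claim that all $y'$ on the same leaf with $|y'-y|\le\sigma_\tau$ satisfy

$$D_s(y')\le4R,\qquad\|F_s(y')\|\le2,\qquad|\nabla_\parallel F_s(y')|\le\kappa/\sigma_s\qquad(\tau_0\le s\le\tau).\tag{13}$$

Suppose the first two bounds hold on this disk up to some time $s\le\tau$. The tensor $N=\nabla_\parallel F$ starts at zero and solves

$$\dot N=(\Sigma-I)N+\nabla\Sigma[F,F].$$

Here $\Sigma-I\preceq\frac12I$ and $\sigma\nabla\Sigma=o(1)$. Thus $|N_s|\le o(1)\int_{\tau_0}^se^{(s-s')/2}e^{s'}ds'\le\kappa/\sigma_s$ for large $\tau_0$. Integrating from $y$ to $y'$ gives $\|F_s(y')\|\le1+4\kappa$ and $D_s(y')\le3R+2$. Both bounds have strictly improved, so continuity proves the claim.

**Step 2: Stopping by (A) is rare.** Fix a leaf, and let $A_\tau$ be its set of admissible points with $\zeta>\tau$. Within the leaf, mollify the indicator of the $\sigma/2$-neighborhood of $A_\tau$ at radius $\sigma/4$. The result $\chi_\tau$ equals one near $A_\tau$, is supported within distance $\sigma$ of it, and satisfies $|\nabla_\parallel^j\chi_\tau|\le C\sigma^{-j}$.

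Set $g_\tau=\chi_\tau\,\sigma\Gamma(Y_\tau)$. Equation 13 and the chain rule give

$$\sigma^{-1}|g_\tau|+\sigma|\nabla_\parallel^2g_\tau|\le C\,e_\tau(Y_\tau)\,\mathbf 1\{D_\tau\le4R,\ D_{\tau_0}\le R+1\}.$$

On $A_\tau$, Equation 12 gives $\nabla_\parallel g_\tau=\dot H_\tau$. Apply Lemma 2 on each leaf and integrate over the leaves. By Lemma 1(a), the density of $Y_{\tau_0}$ on $\{D_{\tau_0}\le R+1\}$ is comparable to the constant $\sigma_{\tau_0}^{k-d}$. Therefore

$$\mathbb E\Big[\mathbf 1\{\text{admissible}\}\sup_{\tau_0\le\tau<\zeta}\|H_\tau-H_{\tau_0}\|^2\Big]\le C\mathcal B(\tau_0).$$

So stopping by (A) has probability at most $C\mathcal B(\tau_0)$. Applying Lemma 2 to the same $g_\tau$ on $[\tau_1,\infty)$ and letting $\tau_1\to\infty$ also shows that $H_\tau$ converges almost surely on $\{\zeta=\infty\}$.

**Step 3: The normal offset stays bounded.** Consider an admissible path with $\int_{\tau_0}^\zeta e_\tau(Y_\tau)^2d\tau\le1$. The other admissible paths have probability at most $\mathcal B(\tau_0)$.

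Let $Q$ project onto the range of $F$, and let $\operatorname{vol}F$ be the product of the $k$ nonzero singular values of $F$. Its logarithmic derivative is $\operatorname{tr}(Q\Sigma)-k$. Equation 7 therefore gives

$$\frac d{d\tau}\log\big(\sigma^{-k}q_\sigma(Y_\tau)\operatorname{vol}F_\tau\big)=-\operatorname{tr}(Q^\perp\Sigma).\tag{14}$$

Let $P_\Sigma$ project onto the top $k$ eigenvectors of $\Sigma$. Since $\lambda_{k+1}(\Sigma)\le2\kappa$,

$$\|P_\Sigma^\perp Q\|\le2\|P_\Sigma^\perp F\|\le4\|(\Sigma-I)F\|=4\|H-F\|.$$

The ranks of $Q$ and $P_\Sigma$ agree, so $\operatorname{tr}(Q^\perp P_\Sigma)=\operatorname{tr}(P_\Sigma^\perp Q)\le d\|P_\Sigma^\perp Q\|^2$. It follows that

$$0\le\operatorname{tr}(Q^\perp\Sigma)\le C_d\big(e_\tau^2+\|H-F\|^2\big).$$

By Equation 12, $\frac d{d\tau}(H-F)=-(H-F)+\dot H$, with $\|\dot H\|\le2e_\tau$. Young's inequality gives $\int_{\tau_0}^\zeta\|H-F\|^2d\tau\le C_d$.

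Since $\|F-P\|\le3\kappa$, Equation 14 now shows that $\log(\sigma^{-k}q_\sigma(Y_\tau))$ changes by at most $C_d$ before time $\zeta$. Lemma 1(a) gives $|V_{\tau_0}|\le R+o(1)$, and then $|V_\tau|^2\le R^2+C_d$. Choose $R_0(d)$ so that this implies $|V_\tau|\le R+1$ up to time $\zeta$.

**Step 4: Stopping by (B) is rare.** Suppose a path from Step 3 stops by (B). Let $x\in G$ be nearest to $Y_\zeta$, and let $x'$ be the projection of $Y_\zeta$ onto $x+\mathsf T_x$. Lemma 1(a) gives

$$|Y_\zeta-x'|\le(R+2)\sigma_\zeta,\qquad\mu(B(x',\sigma_\zeta))\ge c\sigma_\zeta^k.$$

Every point of this ball has distance from $G$ between $(2R-3)\sigma_\zeta$ and $4R\sigma_\zeta$.

Before time $\zeta$ we have $\dot D\le D+|V|\le5R$, so $\zeta-\tau_0\ge2/5$. For $\tau\in[\zeta-1/3,\zeta]$, the ball lies within $C\sigma$ of $Y_\tau$, and $q_\sigma(Y_\tau)\le C\sigma^k$. Its posterior probability is therefore at least $c$. Thus $\int_{\tau_0}^\infty w_\tau(Y_\tau)\,d\tau\ge c$, where

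$$w_\tau(y)=\mathbb P\big(\sigma\le\operatorname{dist}(X,G)\le4R\sigma\ \big|\ X+\sigma Z=y\big).$$

Since $Y_\tau$ has the law of $X+\sigma Z$,

$$\mathbb E\int_{\tau_0}^\infty w_\tau(Y_\tau)\,d\tau\le\log(4R)\,\mu\{x:0<\operatorname{dist}(x,G)\le4R\sigma_{\tau_0}\}\longrightarrow0.$$

Markov's inequality and Steps 2 and 3 give $\mathbb P(\text{admissible},\ \zeta<\infty)\to0$ as $\tau_0\to\infty$.

**Step 5: The full Jacobian.** Equation 7 gives $\mathbb E|Y_{\tau_0}-T_\star|\le\sqrt d\,\sigma_{\tau_0}$. Paths that end in $G$ and are not admissible thus have probability at most $\sqrt d/R$. Let $\tau_0\to\infty$ and then $R\to\infty$ through integers. Almost every path ending in $G$ is admissible with $\zeta=\infty$ for some pair $R,\tau_0$.

On such a path, $V$ is bounded and $q_\sigma(Y_\tau)\asymp\sigma^k$. Hence $|Y_\tau-T_\star|\le C\sigma$, and Lemma 1(a) gives $\Sigma\to P_{T_\star}$. By Step 2 and Equation 12, $H$ and $F$ converge almost surely to a common limit $F_\infty$ of rank $k$. The identity $H=\Sigma F$ shows that its range is $\mathsf T_{T_\star}$.

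Write any solution of $\dot\xi=(\Sigma-I)\xi$ as $\xi=Wb$, where $W=F+P^\perp$ is within $3\kappa$ of $I$. Then

$$\dot b=-P^\perp b+W^{-1}\Sigma P^\perp b,\qquad\|W^{-1}\Sigma P^\perp\|\le3\kappa.$$

So $P^\perp b$ decays exponentially, $b$ converges, and $\xi\to F_\infty b_\infty$. Therefore $M_t$ converges to a matrix with range $\mathsf T_{T_\star}$.

Equation 8 gives $\det M_t\asymp(1-t)^{d-k}$. The top $k$ singular values have positive limits, and the others are at least $1-t$. Each of the others is therefore $O(1-t)$. □

## D REGULAR PATHS AND THE CONVERSE

Let $p_t$ be the density of $\mu_t$. For $A\ge1$, let $E_A$ be the set of $z$ such that $\mathsf S(z)\le A$ and, whenever $t<1$ and $|x-X_t^\star(z)|\le1-t$,

$$|u_t(x)|\le A,\qquad\|\nabla u_t(x)\|+|\partial_tu_t(x)|+|\nabla\log p_t(x)|\le\frac A{1-t},\qquad\|\nabla^2u_t(x)\|\le\frac A{(1-t)^2}.\tag{15}$$

These conditions are closed, and $u_0(z)=\mathbb EX-z$, so $E_A$ is compact. On $E_A$ we have $|X_t^\star-T_\star|\le A(1-t)$.

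**Lemma 3** (Regular paths). *Almost every $z$ satisfying (ii) lies in some $E_A$ and has $\mu(B(T_\star(z),r))\asymp r^k$ as $r\to0$.*

*Proof.* **Amplification.** The span of the last $d-k$ right singular vectors of $M_t$ converges to $\ker M_1$. Apply Equation 9 to these vectors and let $t\to1$. This gives $|M_sw|\le C(1-s)|w|$ for all $w\in\ker M_1$ and $s<1$.

Let $P_0$ project onto this kernel, and put $\widetilde M_s=M_s(P_0^\perp+(1-s)^{-1}P_0)$. These matrices are bounded. Their inverses are also bounded, since $\det M_s\asymp(1-s)^{d-k}$. Hence

$$M_tM_s^{-1}=\widetilde M_t\Big(P_0^\perp+\frac{1-t}{1-s}P_0\Big)\widetilde M_s^{-1}$$

is bounded for $s\le t$, and $\mathsf S(z)<\infty$.

**Upper density.** By Equation 8, $q_\sigma(Y_\tau)\asymp\sigma^k$ for $\sigma\le1$. Restrict to a Borel set $E$ on which the comparison constants are uniform, and put $\nu=(T_\star)_\#(\gamma|_E)\le\mu$. We show that $\sup_rr^{-k}\mu(B(x,r))<\infty$ for $\nu$-a.e. $x$. Use closed balls, and assume $k\ge1$, since the case $k=0$ is trivial.

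Suppose the supremum is infinite at $x$. For $\lambda\ge1$, let $r\le\lambda^{-1/k}$ be the largest radius with $\mu(B(x,r))\ge\lambda r^k$. Choose $\tau$ with $\sigma_\tau=r$, and let $R\ge2$. Paths from $E$ with $Y_\tau\in B(x,Rr)$ have mass at most $CR^dr^k$, by the upper bound on $q_\sigma$. Any other path ending in $B(x,r)$ satisfies

$$\int_\tau^\infty e^{-(s-\tau)}|V_s|\,\mathbf 1\{Y_s\in B(x,Rr)\}\,ds\ge R-1.$$

By Jensen's and Markov's inequalities and the maximality of $r$, those paths have mass at most

$$\sup_{\sigma\le r}\frac{\mathbb E\big[|Z|^{k+1}\mathbf 1\{X+\sigma Z\in B(x,Rr)\}\big]}{(R-1)^{k+1}}\le\frac{\lambda r^k\,\mathbb E\big[|Z|^{k+1}(R+|Z|)^k\big]}{(R-1)^{k+1}}\le\frac{C\lambda r^k}R.$$

Thus $\nu(B(x,r))/\mu(B(x,r))\le CR^d/\lambda+C/R$. Letting $\lambda\to\infty$ and then $R\to\infty$ shows that this ratio has lower limit zero as $r\to0$. By Besicovitch's differentiation theorem, such points form a $\nu$-null set.

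**Distance to the endpoint.** Let $x=T_\star(z)$ satisfy the upper density bound, and set $D=|Y_\tau-x|/\sigma$. For $\sigma\le1$, Jensen's inequality gives

$$e^{|V|^2/4}\le q_\sigma(Y_\tau)^{-1}\int e^{-|Y_\tau-x'|^2/(4\sigma^2)}\mu(dx')\le C(1+D)^k.$$

So $|V|\le\sqrt D$ once $D$ exceeds some $D_0>1$. In that range $\dot D\ge D-\sqrt D$, or equivalently $\frac d{d\tau}(\sqrt D-1)\ge\frac12(\sqrt D-1)$. If $D$ ever exceeded $D_0$, we would have $D\ge ce^\tau$ afterwards, contradicting $Y_\tau\to x$. Thus $D\le D_0$.

The lower bound on $q_\sigma(Y_\tau)$ and the upper density bound now give $\mu(B(x,C\sigma))\ge c\sigma^k$. For $|y-Y_\tau|\le\sigma$, every posterior moment of $Z$ is therefore bounded. So are $V$, $\Sigma$, $\sigma\nabla\Sigma$, and $\partial_\tau V$. Since $u_t(x)=(x+V(x/t))/t$ and $\nabla\log p_t=V/(1-t)$, Equation 15 follows for $t\ge1/2$. Smoothness covers $t\le1/2$. □

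**Lemma 4** (Linearization). *Let $z\in E_A$ and $T<1$. A path with defect $\mathcal E\le(1-T)/(4A^3)$ stays within $2A\mathcal E$ of $X^\star(z)$ on $[0,T]$. If $|h|\le(1-T)/(4A^3)$, then*

$$|X_T^\star(z+h)-X_T^\star(z)-M_T(z)h|\le\frac{2A^4|h|^2}{1-T}.\tag{16}$$

*Moreover, $T_\star$ is $10A^4$-Lipschitz on $E_A$.*

*Proof.* If $\mathcal E=0$, use uniqueness. Otherwise set $\Delta=\widetilde X-X^\star(z)$. While $|\Delta|\le2A\mathcal E$, Equation 15 bounds the Taylor remainder of $u_s$ by $2A^3\mathcal E^2/(1-s)^2$. Variation of constants, with propagators of norm at most $A$, gives

$$|\Delta_t|\le A\mathcal E+\frac{2A^4\mathcal E^2}{1-T}\le\tfrac32A\mathcal E.$$

So $|\Delta|$ never reaches $2A\mathcal E$. The same remainder estimate gives Equation 16.

For $z,z+h\in E_A$, choose $1-T=\min\{1,4A^3|h|\}$. The paths are within $2A|h|$ at time $T$, and each then moves at most $A(1-T)$. This gives the Lipschitz bound. □

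### Completion of the proof of Theorem 1

By Lemma 3 and Egorov's theorem, the set where (ii) holds is exhausted, up to a null set, by compact sets $E\subset E_A$ on which $M_t\to M_1$ uniformly.

Let $z$ be a density point of $E$, and fix an integer $n\ge8A^3$. As $h\to0$ with $z+h\in E$, we can join $z$ to $z+h$ by points

$$z_i=z+ih/n^2+o(|h|)\in E,\qquad0\le i\le n^2.$$

Take $1-T=|h|/n$ and sum Equation 16 over consecutive pairs. Since $M_T(z_i)\to M_1(z)$,

$$|T_\star(z+h)-T_\star(z)-M_1(z)h|\le(8A^4+2A)|h|/n+o(|h|).$$

As $n$ is arbitrary, $M_1(z)$ is the approximate differential.

It remains to prove (i). For $k=0$, Lemma 3 says that $T_\star(z)$ is an atom. For $k\ge1$, subdivide $E$ so that $M_1$ is injective on a fixed coordinate $k$-plane. Let $\nu=(T_\star)_\#(\gamma|_E)$, and extend $T_\star|_E$ to a Lipschitz map. Its derivative is $M_1$ almost everywhere on $E$.

Apply the area formula on each translate of that plane, and then Fubini's theorem. This shows that $\nu$ vanishes on $\mathcal H^k$-null sets and on purely $k$-unrectifiable Borel sets. By the lower density bound in Lemma 3, $\nu$ is carried by a set of $\sigma$-finite $\mathcal H^k$ measure. Such a set is the union of a rectifiable set and a purely unrectifiable set (Mattila, 1995, Theorems 6.9 and 15.6). So $\nu$ is $k$-rectifiable. Since $\nu\le\mu$, it is carried by $\mathcal R_k$. □

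## E PROOFS FOR GENERATION AND NUMERICAL ERROR

*Proof of Theorem 2.* By Theorem 1 and Lemma 3, $\gamma(E_A)\to1$ as $A\to\infty$. Take $E=E_A$ with $\gamma(E_A)\ge1-\delta$. Apply Lemma 4 and the bound $|X_T^\star-T_\star|\le A(1-T)$. □

*Proof of Theorem 3.* Let $z\in E_A$ and $r\le(1-T)/(2A^2)$, and put $f_t=v_\theta(t,\cdot)-u_t$. Suppose the two paths first reach distance $r$ at a time $T'\le T$. Lemma 4 on $[0,T']$ forces

$$\int_0^{T'}|f_t(X_t^\theta)|\,dt\ge\frac r{2A}.$$

On $B(X_t^\star,2r)$, the function $f_t$ is Lipschitz with constant $\ell(t)=L(t)+A/(1-t)$. Let $a_t(z)^2$ be the Lebesgue average of $|f_t|^2$ over this ball, and set $\rho=1/(4A^2\mathcal L)$. For $t\le T'$, averaging over $B(X_t^\theta,\rho r)$ gives

$$|f_t(X_t^\theta)|\le\rho r\,\ell(t)+(2/\rho)^{d/2}a_t(z).$$

The first term integrates to at most $r/(4A)$. Hence $\int_0^Ta_t(z)^2dt\ge c\,r^2\mathcal L^{-d}$.

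By Equation 15, $p_t(X_t^\star(z))\le e^Ap_t(x)$ for all $x\in B(X_t^\star(z),2r)$. Fubini's theorem gives

$$\int_{E_A}a_t(z)^2\,\gamma(dz)\le e^A\,\mathbb E_{\mu_t}|f_t|^2.$$

Markov's inequality proves Equation 5.

For Equation 6, take $1-T=\min\{1,C_1\sqrt\eta\,[K\log(e/\eta)]^{d/2}\}$ with $C_1\ge1$. If $T=0$, use $|z-T_\star(z)|\le A$. Otherwise $1-T\ge\sqrt\eta$, so $\mathcal L\le K\log(e/\eta)$. With $r=(1-T)/C$, the right side of Equation 5 is at most $C^3/C_1^2$. Choose $C_1$ to make this at most $\delta$, and add the stopping error $A(1-T)$. □

*Proof of Corollary 1.* Interpolate the Euler iterates linearly. Choose a grid time $T$ with

$$8A^5(\log N)/N\le1-T\le9A^5(\log N)/N.$$

Until the distance to $X^\star$ reaches $1-T$, Equation 15 bounds the velocity defect at time $t$ by $2A^2/(N(1-t))$. The total defect is at most $2A^2(\log N)/N\le(1-T)/(4A^3)$. Lemma 4 then keeps the distance below $(1-T)/2$, so the estimate holds up to time $T$. Adding the stopping error proves the claim. □

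## F A BOUNDED DENSITY WITH INFINITE SIGNED GROWTH

*Proof of Proposition 1.* On $[0,1]$, let $r_j(x)=\operatorname{sign}\sin(2^{j^2}\pi x)$ and define

$$g_0=\tfrac12,\qquad g_j=g_{j-1}+j^{-1}g_{j-1}(1-g_{j-1})\,r_j.$$

This is a martingale with values in $(0,1)$. Up to a constant, both $g_j$ and $1-g_j$ are products of positive factors $1+m_i$, where the $m_i$ are martingale differences with $|m_i|\le1/i$. The series $\sum m_i$ and $\sum m_i^2$ converge almost everywhere, so the limit $g$ lies in $(0,1)$ almost everywhere. Consequently $\sum_j|g_j-g_{j-1}|=\infty$ almost everywhere.

Put $f_j=\frac12+g_j$ and $f=\frac12+g$ on $[0,1]$, and first consider the flow for the density $f$. Let $\varphi_\sigma$ be the Gaussian kernel, and choose $\tau_j$ with noise level $s_j=2^{-j^2-j}$.

The function $f-f_j$ has mean zero on dyadic intervals of length $2^{-j}s_j$, so $|(f-f_j)*\varphi_{s_j}|\le C2^{-j}$. By Borel–Cantelli, almost every point is eventually at distance at least $j^{-2}2^js_j$ from the jumps of $f_j$. Theorem 1 and Lemma 3 give $|Y_\tau-T_\star|=O(\sigma)$. Therefore, almost surely,

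$$(f*\varphi_{s_j})(Y_{\tau_j})=f_j(T_\star)+O(2^{-j}).$$

By Equation 8, $\log M_t$ has infinite total variation. It converges by Theorem 1. Hence the positive part of its derivative $a_1(t)=\partial_xu_t(X_t^\star)$ has infinite integral.

Now take the density $f(x_1)$ on $[0,1]^2$. The flow is a product, with velocity Jacobian $\operatorname{diag}(a_1,a_2)$. The second coordinate converges almost surely to an interior point of a uniform law. Along it, $\Sigma-1$ is exponentially small in $\sigma^{-2}$, so $a_2$ is bounded. Since $\max\{a_1,a_2\}\ge(a_1)_+-|a_2|$, we obtain $\mathcal J\ge\mathcal G=\infty$. Theorem 1 gives $\mathsf S<\infty$. □
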